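# A Logarithmic Minimax Rate for Misspecified Hazard Regression with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kooperberg, Stone and Truong showed that the best ANOVA approximation to a conditional log-hazard function can be estimated at a polynomial rate whose exponent does not involve the fixed number $M$ of covariates. We determine when this holds uniformly in $M$. Their boundedness conditions are imposed with constants free of $M$, and the squared Hölder norms of the components of the approximation have sum at most $L^2$. The log-hazard function itself need not be smooth or belong to the model.

For the model with all two-factor interactions and large $L$, the minimax squared $L_2$ risk has exact order $1/\log n$ when $M$ lies between a large multiple of $\log n$ and a small power of $n$. More generally, consider a family of models of bounded order that is closed under deletion of covariates. Given enough smoothness and at most a small power of $n$ terms, a polynomial rate holds uniformly over the family for every $L$ if and only if its models with $k$ covariates have $o(k^2)$ terms.

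KEY WORDS: Combinatorial dimension; Conditional hazard function; Dimensionality reduction; Minimax lower bound; Misspecification.

## 1. Introduction

Consider a survival time $T$, a censoring time $C$ and a vector $\mathbf X$ of $M$ covariates, with $T$ and $C$ independent given $\mathbf X$. The data are $n$ independent copies of $(Y,\delta,\mathbf X)$, where $Y=\min(T,C)$ and $\delta=\mathrm{ind}(T\le C)$. Write $\lambda(t|\mathbf x)$ for the conditional hazard function and $\alpha=\log\lambda$.

One way to avoid the curse of dimensionality is to fit only main effects and two-factor interactions. The target is then the function

$$\alpha^*(t|\mathbf x)=\alpha_0^*(t)+\sum_j\alpha_j^*(x_j)+\sum_j\alpha^*_{0j}(t,x_j)+\sum_{i<j}\alpha^*_{ij}(x_i,x_j)\tag{1.1}$$

that has the largest expected log-likelihood among functions of this form. Kooperberg, Stone and Truong (1995), referred to below as KST, allow any hierarchical sum of functions of at most $d$ variables. If the components of $\alpha^*$ have smoothness $p>d/2$, their spline estimate has $L_2$ error $O_P(n^{-p/(2p+d)})$. They do not assume that $\alpha=\alpha^*$. Since $M$ is absent from the exponent, the result supports the dimensionality reduction principle of Stone (1986).

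For the principle to help when $M$ is large, the sample size at which this rate takes effect should grow only polynomially in $M$. We show that it can grow exponentially. Suppose that the bounds on the hazard, the design, the censoring and the total smoothness of $\alpha^*$ are held fixed, the last at a sufficiently large value. With $M$ a large multiple of $\log n$, the model (1.1) has only $O(\log^2 n)$ terms. Nevertheless its minimax $L_2$ rate is $(\log n)^{-1/2}$, and the spline estimate with the usual number of knots can be inconsistent. This occurs with independent uniform covariates and a hazard function arbitrarily close to 1.

We also identify the models responsible. For $p>d/2$ and moderate growth of $M$, the theorem of KST extends uniformly to models in which any $k$ covariates carry $o(k^2)$ terms. In every other family of bounded order that is closed under deletion of covariates, no estimate has a uniform polynomial rate once the smoothness bound is large.

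Sections 2.1 and 2.2 give the notation and conditions. The minimax bounds are stated in Section 2.3 and the results on maximum likelihood in Section 2.4. Earlier work is discussed in Section 2.5, and Section 3 contains the proofs.

## 2. Statement of Results

### 2.1. Preliminaries

Put $\mathbf z=(z_0,\dots,z_M)=(t,x_1,\dots,x_M)\in[0,1]^{M+1}$. Integrals and the norms $\|\cdot\|_q$ refer to Lebesgue measure on the unit cube. We write $E(g\mid \mathbf z_r)$ for the integral of $g$ over the variables with indices outside $r$.

A *model* is a nonempty collection $\mathcal S$ of subsets of $\{0,\dots,M\}$ that contains all subsets of its members. Its *order* is the largest size of a member, and $N=\#(\mathcal S)$ is its number of terms. Let $H$ be the space of sums, over $s\in\mathcal S$, of functions of $\mathbf z_s$.

With $I_j$ denoting integration over $z_j$, the components of an integrable function $g$ are

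$$g_s=\prod_{j\in s}(1-I_j)\prod_{j\notin s}I_j\,g .$$

Thus $g=\sum_s g_s$, and $g_s$ depends only on $\mathbf z_s$ and integrates to zero in each of its variables. We say that $g$ has order at most $d$ if $g_s=0$ for $\#(s)>d$.

For $p>0$ let $k$ be the largest integer less than $p$. Let $\|g\|_{(p)}$ be the maximum of the supremum norms of the derivatives of $g$ of order at most $k$ and the Hölder constants, with exponent $p-k$, of those of order $k$. Set

$$[g]_p^2=\sum_s\|g_s\|_{(p)}^2\qquad\text{and}\qquad[g]_0^2=\sum_s\|g_s\|_\infty^2 .$$

### 2.2. Expected Log-Likelihood and Uniform Conditions

Fix $B>1$ and $L>0$.

**Condition 1** *The vector $\mathbf X$ has a density $f_{\mathbf X}$ on $[0,1]^M$. On the unit cube, $f_{\mathbf X}$ and $\lambda$ take values in $[1/B,B]$. Moreover, $0\le C\le1$ and $P(C=1|\mathbf x)\ge1/B$.*

This is a quantitative form of Conditions 1 and 2 of KST. Set $w(t,\mathbf x)=P(Y\ge t|\mathbf x)f_{\mathbf X}(\mathbf x)$ and $u=\lambda w$. Both functions lie between positive constants depending only on $B$, and $w\le B$. In particular, the norm $(\int a^2u)^{1/2}$ of KST is equivalent to $\|a\|_2$ uniformly in $M$.

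The expected log-likelihood is $\Lambda(a)=\int(ua-we^a)$. By Theorem 1 of KST it has an essentially unique maximizer $\alpha^*$ in $H$. A bounded $a\in H$ equals $\alpha^*$ if and only if

$$(u-we^a)_s=0\quad\text{almost everywhere for all }s\in\mathcal S.\tag{2.1}$$

Necessity follows by differentiation. Sufficiency follows from concavity, since a member of $H$ with finite $\Lambda$ is integrable and has no components outside $\mathcal S$.

**Condition 2** $[\alpha^*]_p\le L$.

This condition bounds the total size of all the components, so adding covariates does not increase the amount of signal. Let $\mathcal P(\mathcal S)$ be the class of distributions satisfying Conditions 1 and 2, and set

$$R_n(\mathcal S)=\inf_{\tilde\alpha}\ \sup_{\mathcal P(\mathcal S)}E\|\tilde\alpha-\alpha^*\|_2^2,$$

where the infimum is over all estimates. The letters $c$ and $K$ denote positive constants that may change from line to line. They never depend on $n$ or $M$.

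### 2.3. The Minimax Rate

**Theorem 1** *There is a constant $K=K(d,p,B,L)$ such that $R_n(\mathcal S)\le K/\log n$ whenever $n\ge3$, $\mathcal S$ has order at most $d$, and $N\le n^{p/(4p+4d)}$.*

Call $\mathcal S$ *pairwise* if its members not containing 0 are exactly the sets of at most two covariates. Time may enter in any way. A pairwise model has *proportional hazards* if $\{0\}$ is its only member containing 0.

**Theorem 2** *Given $p>0$ and $B>1$, there are constants $L_0$, $M_0$ and $c$ with the following property. If $L\ge L_0$, $n$ is sufficiently large, $M\ge M_0\log n$ and $\mathcal S$ is pairwise, then*

$$\inf_{\tilde\alpha}\ \sup_{\mathcal P(\mathcal S)}P\Big(\|\tilde\alpha-\alpha^*\|_2^2\ge\frac c{\log n}\Big)\ge\frac13 .$$

*The bound remains valid when $\mathbf X$ is known to be uniform. For the proportional hazards model it remains valid when, in addition, $C=1$ identically.*

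**Corollary 1** *Consider the model (1.1) with $L\ge L_0$. For large $n$,*

$$\frac c{\log n}\le R_n(\mathcal S)\le\frac K{\log n}\qquad\text{whenever }M_0\log n\le M\le n^{p/(8p+16)}.$$

*Moreover, fix $\gamma>0$. If $R_n(\mathcal S)\le K_Mn^{-\gamma}$ for all $n$, then $K_M\ge e^{cM}$ for large $M$.*

The last assertion follows from Theorem 2 with $n=\lfloor e^{M/M_0}\rfloor$.

The distributions used for Theorem 2 also satisfy Conditions 1–3 of KST as stated there. Their construction involves $m$ covariates, with $m$ of order $\log n$. The true hazard is nearly constant, but the fitted hazard $e^{\alpha^*}$ puts mass of order $1/m$ on a set of probability $e^{-cm}$. No subject falls in this set. Even so, the time that such subjects would spend at risk affects $\alpha^*$ at ordinary covariate values by an amount of order $m^{-1/2}$.

### 2.4. Maximum Likelihood Estimation

As in KST, take a $J$-dimensional space of splines on $[0,1]$ with equally spaced knots and fixed degree at least $p-1$. Let $G$ be the sum, over $s\in\mathcal S$, of its tensor products in the variables $\mathbf z_s$. The estimate $\hat\alpha$ maximizes

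$$\ell(g)=\sum_i\Big(\delta_ig(Y_i,\mathbf X_i)-\int_0^{Y_i}e^{g(t,\mathbf X_i)}dt\Big),\qquad g\in G.$$

Let $\mathfrak F$ be a family of models of order at most $d$. Assume that it is closed under deleting a covariate, together with the terms that involve it, and renumbering the rest. Let $\Psi(k)$ be the largest number of terms of a model in $\mathfrak F$ with at most $k$ covariates.

**Theorem 3** *(i) Suppose $\Psi(k)=o(k^2)$ and $p>d/2$, and fix any $B$ and $L$. Consider models $\mathcal S_n\in\mathfrak F$ and distributions in $\mathcal P(\mathcal S_n)$. Set $\Delta_n=J^{-p}+\sqrt{NJ^d/n}$. If $NJ^d\Delta_n^2\to0$, then $\hat\alpha$ exists with probability tending to one and $\|\hat\alpha-\alpha^*\|_2=O_P(\Delta_n)$. In particular, if $N=o(n^{(2p-d)/(4p)})$ and $J$ is of order $(n/N)^{1/(2p+d)}$, then*

$$\|\hat\alpha-\alpha^*\|_2=O_P\big((N/n)^{p/(2p+d)}\big).$$

*(ii) Suppose $\limsup_k\Psi(k)/k^2>0$. Let $p>0$ and $B>1$, and let $L$ be sufficiently large. For infinitely many $n$ there is a model $\mathcal S_n\in\mathfrak F$ with $M\le K\log n$ such that*

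$$\inf_{\tilde\alpha}\ \sup_{\mathcal P(\mathcal S_n)}P\big(\|\tilde\alpha-\alpha^*\|_2^2\ge c(\log n)^{-3d}\big)\ge\frac13 .$$

Additive models, with or without time-varying effects, fall under (i). For $d=2$, the theorem of Kővári, Sós and Turán (1954) shows that $\Psi(k)=o(k^2)$ exactly when some fixed complete bipartite graph is a subgraph of none of the interaction graphs.

The proof also gives the conclusion of (i), with no condition on $\Psi$, if $\alpha\in H$, or if $d=2$ and $L\le1/200$. Hence Theorem 2 needs both misspecification and a lower bound on $L$. We do not determine the best power of $\log n$ in (ii) for a general family.

In pairwise models, maximum likelihood does not attain even the logarithmic rate.

**Theorem 4** *Let $\mathcal S_n$ be pairwise models of order $d$, with $L\ge L_0$ and $M\ge M_0\log n$ as in Theorem 2. Suppose $J/\log n\to\infty$ and $NJ^d=o(n)$. There are distributions in $\mathcal P(\mathcal S_n)$ and a constant $c>0$ such that, with probability tending to one, no maximizer of $\ell$ in $G$ is within $L_2$ distance $c$ of $\alpha^*$.*

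### 2.5. Other Related Work

The theory of Stone (1994) and KST was extended by Huang, Kooperberg, Stone and Truong (2000), Huang (2001) and Huang and Su (2021), all with fixed $M$. Bhattacharya, Fan and Mukherjee (2024) obtain polynomial dependence on $M$ for correctly specified interaction models in least squares regression. Lerasle and Roche (2026) give finite-sample bounds for Poisson regression with a correctly specified mean.

The bounds of Spokoiny (2012) and Kuchibhotla (2018) allow misspecification and growing dimension, subject to conditions on the score and Hessian at the target. Theorem 2 shows that boundedness and smoothness assumptions like ours cannot replace such conditions.

The closest lower bounds known to us are those of Hazan, Koren and Levy (2014) and Marsden, Duchi and Valiant (2021) for misspecified generalized linear models. There the difficulty is governed by the range allowed for the linear predictor, and the covariate distribution is chosen adversarially. Here the design is known and uniform, and the difficulty is governed by the pattern of interactions.

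Several ideas in the proofs are borrowed. Lemma 1 is an elementary relative of the global hypercontractivity of Keevash, Lifshitz, Long and Minzer (2024). Lemma 2 uses a familiar truncation and iteration argument; see Haagerup and Musat (2007). Lemma 3 is a version of Blei's (2001) inequality relating moments to combinatorial dimension, proved by the counting argument of Rudin (1960). Lemma 4 is modeled on phase coexistence in mean-field spin systems (Ellis, Otto and Touchette, 2005). That a tiny, remote mass can meet a moment constraint is also known from maximum entropy problems (Cover and Thomas, 2006, Section 12.3).

## 3. Proofs

### 3.1. Three Inequalities

In this subsection all functions are bounded Borel functions on a cube of arbitrary dimension. Set

$$\Pi g=\sum_{\#(s)\le d}g_s\qquad\text{and}\qquad\|g\|_*=\max_{\#(r)\le d}\ \sup_{\mathbf z_r}E(g^2\mid \mathbf z_r)^{1/2}.$$

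**Lemma 1** *If $h$ has order at most $d$, then $|\int gh^2|\le4^d\|g\|_*\|h\|_2^2$.*

*Proof.* Write $h^2=\sum_rA_r$, where $A_r=\sum_{s\cap s'=r}h_sh_{s'}$. For fixed $\mathbf z_r$, a term of $A_r$ depends on the variables in $(s\cup s')\setminus r$ and integrates to zero in each. Terms with different unions are therefore orthogonal, and each union arises from at most $4^d$ pairs. Hence

$$E(A_r^2\mid \mathbf z_r)^{1/2}\le2^d\sum_{s\supset r}E(h_s^2\mid \mathbf z_r).$$

The conditional Schwarz inequality gives $|\int gA_r|\le2^d\|g\|_*\sum_{s\supset r}\|h_s\|_2^2$. Now sum over $r$. $\square$

For any $h$ and $r$, group the components $h_s$ according to $r'=s\cap r$. Within a group they are orthogonal given $\mathbf z_r$, so

$$E(h^2\mid \mathbf z_r)^{1/2}\le\sum_{r'\subset r}\Big(\sum_{s\supset r'}E(h_s^2\mid \mathbf z_{r'})\Big)^{1/2}.\tag{3.1}$$

In particular $\|h\|_*\le2^d[h]_0$. By Chebyshev's inequality and Lemma 1, if $b>4\cdot8^d[a]_0$, then

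$$\int_{\{|a|>b\}}h^2\le\tfrac14\|h\|_2^2\quad\text{for all $h$ of order at most }d.\tag{3.2}$$

**Lemma 2** *There is a constant $A\ge1$, depending only on $d$, such that for every $g$ there is a $\tilde g$ with $\Pi\tilde g=\Pi g$ and $\|\tilde g\|_\infty\le A\|g\|_*$.*

*Proof.* Assume $\|g\|_*=1$ and put $h=\Pi g$. We have $\sum_{s\supset r'}g_s=\prod_{j\in r'}(1-I_j)g$, and the terms on the left are orthogonal given $\mathbf z_{r'}$. Thus $\sum_{s\supset r'}E(g_s^2\mid \mathbf z_{r'})\le4^d$ when $\#(r')\le d$. By (3.1),

$$E(h^2\mid \mathbf z_r)^{1/2}\le8^d,\qquad\#(r)\le2d.$$

Set $g'=h\,\mathrm{ind}(|h|>b)$. Fix $\mathbf z_r$ with $\#(r)\le d$. As a function of the other variables, the indicator has $*$-norm at most $8^d/b$. Lemma 1, applied in those variables, gives $E(g'^2\mid \mathbf z_r)\le4^d(8^d/b)64^d$. Choose $b=b(d)$ to make this $1/4$. Then

$$\Pi g=\Pi(h-g')+\Pi g',\qquad\|h-g'\|_\infty\le b,\qquad\|g'\|_*\le\tfrac12 .$$

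Repeat the argument with $g'$, and sum the resulting geometric series. This proves the lemma with $A=2b$. $\square$

**Lemma 3** *Let $h$ have order at most $d$. Suppose that any set of at most $k$ indices contains at most $\psi(k)$ sets $s$ with $h_s\ne0$. Then $\|h\|_{2q}\le3^d\psi(dq)^{1/2}[h]_0$ for all integers $q\ge1$.*

*Proof.* Put $c_s=\|h_s\|_\infty$. Let $\omega_j$ be independent and uniform on the unit circle. Set $\sigma_j=2$ if $|\arg\omega_j|\le\pi/3$ and $\sigma_j=-1$ otherwise. Then $E\sigma_j=0$ and $E\sigma_j^k\ge1$ for $k\ge2$. Also $\sigma_j=bE(\omega_j|\sigma_j)$ with $b=4\pi/(3\sqrt3)<3$.

The integral of $h_{s_1}\cdots h_{s_{2q}}$ vanishes if some index occurs exactly once, and otherwise it is at most $c_{s_1}\cdots c_{s_{2q}}$. Termwise comparison and Jensen's inequality give

$$\int h^{2q}\le E\Big(\sum_sc_s\prod_{j\in s}\sigma_j\Big)^{2q}\le E|Z^q|^2,\qquad Z=\sum_sc_sb^{\#(s)}\prod_{j\in s}\omega_j .$$

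A monomial of $Z^q$ involves at most $dq$ variables, so it arises from at most $\psi(dq)^q$ ordered $q$-tuples of sets. By Parseval's identity and the Schwarz inequality, $E|Z^q|^2\le\psi(dq)^q(9^d\sum_sc_s^2)^q$. $\square$

Since $(2q)!\ge(2q/e)^{2q}$, we have for $y>0$

$$\int\cosh(yh)\le1+\sum_{q\ge1}\Big(\frac{ey\|h\|_{2q}}{2q}\Big)^{2q}.\tag{3.3}$$

Suppose $\|h\|_{2q}\le\tau q$ for all $q$, where $\tau\le1/8$. Then (3.3) and the inequality $(e^h-1)^2\le2(\cosh2h-1)$ give

$$\int e^{4|h|}\le4\qquad\text{and}\qquad\|e^h-1\|_2\le5\tau.\tag{3.4}$$

### 3.2. Proof of Theorem 1

Let $\mathcal A=\{a\in H:[a]_p\le L\}$. Its members satisfy $\|a\|_\infty\le L\sqrt N$. For $a\in\mathcal A$ put $h=a-\alpha^*$. By (2.1), and by (3.2) applied to both $a$ and $\alpha^*$,

$$\Lambda(\alpha^*)-\Lambda(a)=\int we^{\alpha^*}(e^h-1-h)\ge c\|h\|_2^2.\tag{3.5}$$

Equation (2.1) also gives $\int we^{\alpha^*}=\int u$ and $\int we^{\alpha^*}\alpha^*=\int u\alpha^*\le K$. Since $ye^y\ge-1$,

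$$\int e^{\alpha^*}\big(1+\max(\alpha^*,0)\big)\le K.\tag{3.6}$$

Put $b=n^{1/8}$ and define

$$\tilde\Lambda_n(a)=\frac1n\sum_i\Big(\delta_ia(Y_i,\mathbf X_i)-\int_0^{Y_i}\min(e^{a(t,\mathbf X_i)},b)\,dt\Big)-B\int(e^a-b)_+ .$$

Let $\tilde\Lambda(a)$ be its expectation. Because $w\le B$, we have $\tilde\Lambda\le\Lambda$. By (3.6), $\tilde\Lambda(\alpha^*)\ge\Lambda(\alpha^*)-K/\log n$.

A Hölder ball in at most $d$ variables has $\epsilon$-entropy at most $K\epsilon^{-d/p}$ in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). Covering each component separately, we obtain a $(1/\log n)$-net $\mathcal A_n\subset\mathcal A$ in this norm with

$$\log\#(\mathcal A_n)\le KN(N\log n)^{d/p}\le Kn^{1/4}(\log n)^{d/p}.$$

By (3.6), the point $a_0$ of the net nearest to $\alpha^*$ satisfies $\tilde\Lambda(a_0)\ge\tilde\Lambda(\alpha^*)-K/\log n$.

The summands in $\tilde\Lambda_n$ are bounded by $Kn^{1/8}$. Hoeffding's inequality therefore gives

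$$E\max_{\mathcal A_n}|\tilde\Lambda_n-\tilde\Lambda|\le Kn^{-1/4}(\log n)^{d/(2p)}.$$

If $\tilde\alpha$ maximizes $\tilde\Lambda_n$ over $\mathcal A_n$, it follows that $E\Lambda(\tilde\alpha)\ge E\tilde\Lambda(\tilde\alpha)\ge\Lambda(\alpha^*)-K/\log n$. Now apply (3.5). $\square$

### 3.3. Proof of Theorem 2

We give the construction in enough generality to cover Theorem 3(ii). Let $\mathcal E$ be a family of nonempty subsets of $\{1,\dots,m\}$, each of size at most $d$, and let $0<\kappa\le1$. Call $\mathcal E$ *$\kappa$-balanced* if there is an $R\ge1$ such that $\#(\mathcal E)\ge\kappa Rm^2$ and every set of $k$ indices contains at most $Rk^2$ members of $\mathcal E$. The family of all pairs is $\frac14$-balanced with $R=1$. We call this the *pair case* and use $d=2$ in it.

Given $0<\rho\le1/32$, choose infinitely differentiable functions $\xi$ and $\zeta$ on $[0,1]$ as follows.

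- The function $\xi$ is odd about $1/2$, satisfies $|\xi|\le1$, and equals 1 on an interval of length $\rho$.
- The function $\zeta$ is even about $1/2$, satisfies $0\le\zeta\le1$, equals 1 on the support of $\xi$, and vanishes outside an interval of length $4\rho$.

Set $\beta=\kappa^{-1}\log(2/\rho)$. For $\mathbf x\in[0,1]^m$ and $0\le\theta\le\beta/(Rm)$, define

$$a=\theta\sum_{s\in\mathcal E}\prod_{j\in s}\xi(x_j),\qquad V=\sum_{j=1}^m\zeta(x_j),\qquad\chi=\frac1{1+e^{-2\beta(V-16\rho m)}},\qquad\Omega=\{V\le32\rho m\}.$$

The function $\chi$ is a smoothed indicator of a rare event.

**Lemma 4** *Fix $d$, $\kappa$ and $0<\eta\le1/2$. There are positive constants $\rho$, $c_1$ and $\eta_1$ such that, for large $m$ and every $\kappa$-balanced family, $\theta$ can be chosen with the following properties. Here $\mu=c_1/m$ in the pair case and $\mu=c_1m^{-3d/2}$ otherwise.*

*(a) $[a]_p\le K$, $\ \int e^a\chi=\mu$, $\ \int\chi\le2e^{-\rho m}$, and $\Omega^c$ has measure at most $e^{-\rho m}$.*

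*(b) $\int_\Omega e^{4|a|}\le4$ and $\int_\Omega e^a\chi\le3e^{-\rho m/2}$.*

*(c) Let $\phi$ be a function of $\mathbf x$ and at most $d$ further variables with $1\le\phi\le1+\eta_1$. Then there is a function $U$ of the same variables with $\Pi U=\Pi(e^a\phi)$ and $\|U-1\|_\infty\le\eta$.*

*Proof.* (a) The bound on $[a]_p$ holds because $\theta^2\#(\mathcal E)\le\beta^2$. We have $\int e^V\le e^{4(e-1)\rho m}$, so $\{V>8\rho m\}$ has measure at most $e^{-\rho m}$. Off this set, $\chi\le e^{-\rho m}$. This gives the bounds for $\chi$ and $\Omega^c$.

At $\theta=0$ we have $\int e^a\chi<\mu$ for large $m$. At $\theta=\beta/(Rm)$, the points with $\xi(x_j)=1$ for all $j$ contribute at least $\frac12\rho^me^{\beta\kappa m}\ge1$ to this integral. By continuity, some $\theta$ gives the value $\mu$.

(b) Condition on the numbers $|x_j-\frac12|$, which determine $V$. Then $a$ is a multilinear polynomial in independent random signs. It has at most $RV^2$ nonzero coefficients, each at most $\theta$ in absolute value. On $\Omega$, Lemma 3 bounds its conditional $L_{2q}$ norm by

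$$3^d\sqrt R\,dq\cdot\theta\sqrt R\,V\le\tau q,\qquad\text{where }\tau=32\,d\,3^d\beta\rho .$$

Set $\eta_1=\eta/(4A)$, with $A$ as in Lemma 2. Since $\beta\rho\to0$ as $\rho\to0$, we can fix $\rho$ so that $\tau\le1/8$ and $5\cdot2^d\tau\le\eta_1/2$. The first bound in (b) follows from (3.4). The second follows from the first by the Schwarz inequality.

(c) Fixing at most $d$ of the signs multiplies the expectation of a nonnegative function by at most $2^d$. Thus (3.4) also gives $\|(e^a-1)\,\mathrm{ind}(\Omega)\|_*\le\eta_1/2$.

Everywhere $|a|\le\theta RV^2\le\beta V$. Off $\Omega$ we have $1-\chi\le e^{-\beta V}$ and $\chi\ge\frac12$. Consequently

$$|e^a(1-\chi)-1|\le|e^a-1|\,\mathrm{ind}(\Omega)+2\chi .$$

Changing $d$ coordinates changes $\chi$ by a factor of at most $e^{2\beta d}$, so $\|\chi\|_*\to0$ as $m\to\infty$. For large $m$, therefore, $\|e^a(1-\chi)-1\|_*\le\eta_1$, and hence

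$$\|e^a(1-\chi)\phi-1\|_*\le3\eta_1.\tag{3.7}$$

The first partial derivatives of $\log(e^a\chi)$ are bounded by a number $D\ge1$, where $D\le K$ in the pair case and $D\le Km$ in general. The same bound holds for the logarithm of any marginal of $e^a\chi$. Since $\int_0^1e^{-D|y-y'|}dy'\ge1/(2D)$ for $y\in[0,1]$,

$$E(e^a\chi\mid \mathbf x_s)\le(2D)^d\mu,\qquad\#(s)\le d.\tag{3.8}$$

The function $\Pi(e^a\chi\phi)$ has $O(m^d)$ components, so

$$\|\Pi(e^a\chi\phi)\|_*\le2^d[\Pi(e^a\chi\phi)]_0\le Km^{d/2}D^d\mu .$$

The constant $K$ does not depend on $c_1$. Choose $c_1$ to make the right side at most $\eta_1$. By (3.7), the function $g=e^a(1-\chi)\phi-1+\Pi(e^a\chi\phi)$ then has $\|g\|_*\le4\eta_1$. Take $U=1+\tilde g$, with $\tilde g$ from Lemma 2. $\square$

**Lemma 5** *In the pair case, let $h$ be the orthogonal projection of $\chi$ onto the additive functions in $L_2(e^a\,d\mathbf x)$. For large $m$, we have $\|h\|_2\ge cm^{-1/2}$ and $\|h\|_\infty\le K$. Moreover $h=h_\emptyset+\sum_jv(x_j)$, where $\int v=0$, $v$ is infinitely differentiable, and $v$ and each of its derivatives are uniformly $O(1/m)$.*

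*Proof.* By Lemma 4(c) with $\phi=1$, the two-dimensional marginals of $e^a$ are those of a function with values in $[\frac12,\frac32]$. Hence

$$\tfrac12\|g\|_2^2\le\int e^ag^2\le2\|g\|_2^2\quad\text{for additive }g.\tag{3.9}$$

The stated form of $h$ follows from symmetry in the coordinates. By (3.8),

$$\int e^ah^2=\int e^a\chi h\le K\mu\sqrt m\,\|h\|_2,$$

so $\|h\|_2\le Km^{-1/2}$.

For the reverse inequality take $g=V-\int V$. Then $\|g\|_2\le\sqrt m$, $|g|\le m$, and $g\ge28\rho m$ off $\Omega$. Parts (a) and (b) of Lemma 4 give $\int e^a\chi g\ge c$. On the other hand, $\int e^a\chi g=\int e^ahg\le2\sqrt m\,\|h\|_2$.

It remains to bound $v$. Write $h=v(x_1)+\tilde h$. The normal equations give $v=(\Phi_1-\Phi_2)/\Phi_0$, where

$$\Phi_0=E(e^a\mid x_1),\qquad\Phi_1=E(e^a\chi\mid x_1),\qquad\Phi_2=E(e^a\tilde h\mid x_1).$$

The part of $a$ involving $x_1$ is $\xi(x_1)Z$, where $Z=\theta\sum_{j\ge2}\xi(x_j)$. We have $|Z|\le\beta$ and $\|Z\|_2\le\beta m^{-1/2}$. For each fixed $k\ge1$,

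$$|\partial_1^ke^a|\le K|Z|e^a\qquad\text{and}\qquad|\partial_1^k(e^a\chi)|\le Ke^a\chi .$$

Thus $\Phi_0$ lies in $[\frac12,\frac32]$ and has bounded derivatives. By (3.8), $\Phi_1$ and its derivatives are $O(1/m)$.

Changing $x_1$ changes $e^a$ by a factor of at most $e^{2\beta}$ and leaves $Z$ and $\tilde h$ unchanged. So (3.9) gives

$$|\Phi_2^{(k)}|\le K\int e^a|Z\tilde h|\le K\|Z\|_2\|\tilde h\|_2\le K/m,\qquad k\ge1 .$$

In particular, $\Phi_2$ differs from a constant by $O(1/m)$. Since $\int v=0$, that constant is $O(1/m)$ as well. The bounds on $v$, its derivatives and $\|h\|_\infty$ follow. $\square$

Now let $\mathcal S$ be a model containing $\mathcal E$, and let $r$ be a nonempty set of covariates disjoint from $\{1,\dots,m\}$. We consider two situations.

- **(I)** The model is pairwise, $\mathcal E$ consists of all pairs, $r=\{m+1\}$, and $h$ is as in Lemma 5.
- **(II)** The model has order at most $d$, the set $r$ is maximal among its members not containing 0, and $h$ is the constant $\mu/\int e^a$. By Lemma 4(c), $\mu/2\le h\le2\mu$.

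**Lemma 6** *Let $\eta$ be sufficiently small in terms of $B$. In either situation there is an $L_0$ such that, for $L\ge L_0$ and large $m$, the class $\mathcal P(\mathcal S)$ contains two distributions with the following properties. Under both, $\mathbf X$ is uniform. Their best approximations $a_\pm$ satisfy $\|a_+-a_-\|_2\ge c\|h\|_2$. The two laws of $(Y,\delta,\mathbf X)$ are within total variation distance $Ke^{-\rho m}$. In situation (I) with proportional hazards, they can be chosen with $C=1$.*

*Proof.* Put $\gamma=\epsilon\prod_{j\in r}\sin(2\pi x_j)$, where $\epsilon>0$ is a small constant. Define

$$a_\pm=a\pm\gamma h,\qquad W_\pm=\frac{\gamma h}{\sinh\gamma h}\mp\gamma\chi e^{\mp\gamma h},\qquad\phi=\gamma h\coth\gamma h,$$

with the continuous extensions at $\gamma h=0$. Then $a_\pm\in H$, $[a_\pm]_p\le L_0$ for a constant $L_0$, and $\|a_+-a_-\|_2\ge c\|h\|_2$. Since $\|h\|_\infty\le K$, we can fix $\epsilon$, independently of $m$, so that

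$$|W_\pm-1|\le\eta,\qquad|W_+-W_-|\le\chi,\qquad1\le\phi\le1+\eta_1 .$$

Direct calculation gives

$$W_\pm e^{a_\pm}=e^a\phi\pm\gamma e^a(h-\chi).$$

A component of $\gamma e^a(h-\chi)$ can be nonzero only if its index contains $r$. By the choice of $h$, the constant component of $e^a(h-\chi)$ vanishes, and in situation (I) so do its main effects. Therefore $\gamma e^a(h-\chi)$ has no nonzero component indexed by $\mathcal S$. Taking $U$ from Lemma 4(c), we obtain

$$(U-W_\pm e^{a_\pm})_s=0\qquad\text{for }s\in\mathcal S\text{ with }0\notin s.\tag{3.10}$$

We next turn these functions into survival distributions. Let $\mathbf X$ be uniform, and set $b=1/(1+\eta)$ and $\nu=(1+\eta)/(1-\eta)$. Take $\lambda_\pm=U/W_\pm$, which is at most $\nu$. Let $C$ take values in $[0,1]$, with

$$P(C\ge t|\mathbf x)=bW_\pm e^{-(\nu-\lambda_\pm)t},\qquad0<t\le1 .$$

Condition 1 holds for small $\eta$. Here $w=be^{-\nu t}W_\pm$ and $u=be^{-\nu t}U$. So (3.10) implies (2.1), and $\alpha^*=a_\pm$.

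Given $\mathbf x$, the uncensored observations have the same subdensity under both signs. The censored observations have mass $1-bW_\pm$ at 0, mass $be^{-\nu}W_\pm$ at 1, and subdensity $be^{-\nu t}(\nu W_\pm-U)$ in between. The total variation distance is thus at most $K\int\chi\le Ke^{-\rho m}$.

For the last assertion of the lemma we use a different pair of distributions, with $\mathbf X$ uniform and $C=1$. The reflection $x_{m+1}\mapsto1-x_{m+1}$ interchanges the two signs and preserves $e^a\phi$. By averaging, we may assume that it preserves $U$. Then the numbers

$$\bar U=\int U,\quad\bar W=\int W_\pm,\quad e_0=\int e^{a_\pm},\quad e_1=\int(U-\bar U)e^{a_\pm},\quad e_2=\int(W_\pm-\bar W)e^{a_\pm}$$

do not depend on the sign. By (3.10), $\int W_\pm e^{a_\pm}=\bar U$. Hence $e_0-1$, $e_1$ and $e_2$ are $O(\eta)$, with absolute constants.

For $0\le b\le1$ and $0\le t\le1$, set

$$\bar F_\pm(t|\mathbf x)=y(t)-b(3t^2-2t)(U-\bar U)+6bt(1-t)(W_\pm-\bar W),$$

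where $y(0)=1$ and

$$-y'(t)=\int\bar F_\pm e^{a_\pm}d\mathbf x=e_0y(t)-be_1(3t^2-2t)+6be_2t(1-t).\tag{3.11}$$

The solution $y$ is continuous in $b$, and $y$ and $-y'$ both equal $e^{-t}+O(\eta)$. For small $\eta$ we can therefore choose $b$ so that $1-y(1)=b\bar U$. Each $\bar F_\pm$ is then a conditional survival function on $[0,1]$ with hazard $1+O(\eta)$, so Condition 1 holds. Here $w=\bar F_\pm$ and $u=-\partial_t\bar F_\pm$.

By (3.11), $u-we^{a_\pm}$ integrates to zero over $\mathbf x$ for each $t$. Also $\int u\,dt=bU$ and $\int w\,dt=bW_\pm+b'$ for a constant $b'$. Integrating (3.11) over $t$ gives $b\bar U=b\bar U+b'e_0$, so $b'=0$. Together with (3.10), these facts verify (2.1) for the proportional hazards model. Finally, the two functions $u$ differ by at most $6\chi$, and $\bar F_+(1|\mathbf x)=\bar F_-(1|\mathbf x)$. This gives the total variation bound. $\square$

To prove Theorem 2, use situation (I) with $m=\lceil2\rho^{-1}\log n\rceil$ and $M_0=3/\rho$. The two laws of the whole sample are within total variation distance $Kne^{-\rho m}=o(1)$. By Lemmas 5 and 6, $\|a_+-a_-\|_2^2\ge c/\log n$. The events $\|\tilde\alpha-a_\pm\|_2<\frac12\|a_+-a_-\|_2$ are disjoint, so one of them has probability at most $\frac12+o(1)$ under the corresponding law. $\square$

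*Remark.* Condition 3 of KST requires smoothness of the components defined by orthogonality with weight $u$. It holds in these examples. The functions $a_\pm$ and $e^a\phi$ are smooth and periodic, and the relevant covariate marginals of $u$ are proportional to those of $e^a\phi$. The weighted components are thus obtained by finitely many operations $g\mapsto(QfQ)^{-1}Q(fg)$. Here $f$ is smooth, periodic and positive, $Q$ is the orthogonal projection onto a translation-invariant subspace of $L_2$, and the inverse is taken on that subspace. If $g$ is smooth and periodic, the translates of the result depend smoothly in $L_2$ on the translation. By Sobolev's embedding theorem, the result is smooth.

### 3.4. Proof of Theorem 3

*Proof of (i).* Choose an orthonormal basis of the univariate spline space that contains the constant 1. Products of its members form an orthonormal basis $\{\varphi_k\}$ of $G$. Univariate splines satisfy $\|g\|_\infty^2\le KJ\|g\|_2^2$, so

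$$\sum_k\varphi_k^2\le KNJ^d\quad\text{pointwise}.\tag{3.12}$$

For a nonrandom $g_0\in G$, let

$$S_n(h)=\frac1n\sum_i\Big(\delta_ih(Y_i,\mathbf X_i)-\int_0^{Y_i}(he^{g_0})(t,\mathbf X_i)\,dt\Big).$$

Summing the variances of the $S_n(\varphi_k)$ and using (3.12), we get

$$E\sup_{h\in G,\ \|h\|_2\le1}|S_n(h)-ES_n(h)|^2\le\frac{KNJ^d}n\int(1+e^{2g_0}).\tag{3.13}$$

By Lemma 3, $\|\alpha^*\|_{2q}\le3^dL\Psi(dq)^{1/2}$. The right side is $o(q)$ and does not depend on $n$. Hence (3.3) gives

$$\int e^{4|\alpha^*|}\le K.\tag{3.14}$$

Each $\alpha_s^*$ is within uniform distance $K\|\alpha^*_s\|_{(p)}J^{-p}$ of a tensor product spline in $\mathbf z_s$ (Schumaker, 1981, Chapter 12). Apply $\prod_{j\in s}(1-I_j)$ to this spline and sum over $s$. The result is a function $g_0\in G$ with $[g_0-\alpha^*]_0\le KJ^{-p}$. Thus $\|g_0-\alpha^*\|_\infty\le K\sqrt NJ^{-p}\to0$. Lemma 3 with $\psi(k)=2^k$ gives $\|g_0-\alpha^*\|_4\le KJ^{-p}$. By (2.1), (3.14) and Hölder's inequality,

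$$|ES_n(h)|=\Big|\int w(e^{\alpha^*}-e^{g_0})h\Big|\le KJ^{-p}\|h\|_2,\qquad h\in G.$$

With (3.13), this shows that $|S_n(h)|\le O_P(\Delta_n)\|h\|_2$ uniformly on $G$.

Choose a constant $b$ for which (3.2) holds with $a=g_0$, and set

$$Q_n(h)=\frac1n\sum_i\int_0^{Y_i}\big(h^2\,\mathrm{ind}(|g_0|\le b)\big)(t,\mathbf X_i)\,dt .$$

Then $EQ_n(h)\ge c\|h\|_2^2$. By (3.12), the variances of the entries of the matrix of $Q_n$ have sum at most $K(NJ^d)^2/n$, which tends to zero. So $Q_n(h)\ge c\|h\|_2^2$ for all $h\in G$, with probability tending to one. On this event,

$$\frac{\ell(g_0+h)-\ell(g_0)}n\le S_n(h)-c\|h\|_2^2\qquad\text{for }h\in G\text{ with }\|h\|_\infty\le1 .$$

On the sphere $\|h\|_2=b_1\Delta_n$, we have $\|h\|_\infty\le Kb_1\sqrt{NJ^d}\,\Delta_n\to0$. For large $b_1$, the right side of the last display is negative on the whole sphere with probability close to one. By concavity, $\hat\alpha$ then exists and $\|\hat\alpha-g_0\|_2<b_1\Delta_n$. This proves (i).

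The condition on $\Psi$ was used only for (3.14). That bound is immediate if $\alpha\in H$. If $d=2$ and $L\le1/200$, it follows from (3.4) and Lemma 3 with $\psi(k)=k^2+1$.

*Proof of (ii).* There is a sequence of models in $\mathfrak F$ with $M\to\infty$ and $N\ge cM^2$. In each, choose a set $r$ that is maximal among the members not containing 0. Let $\mathcal E_0$ consist of the nonempty members disjoint from $r\cup\{0\}$. The map $s\mapsto s\setminus(r\cup\{0\})$ takes $\mathcal S$ into itself and is at most $2^{d+1}$-to-one. Hence $\#(\mathcal E_0)\ge cM^2$ for large $M$.

Let $R$ be the maximum of

$$\#\{s\in\mathcal E_0:s\subset\Gamma\}\big/\#(\Gamma)^2$$

over nonempty sets $\Gamma$ of covariates outside $r$. Since $\mathcal E_0$ contains a singleton, $R\ge1$.

If $R$ is bounded along a subsequence, pass to that subsequence and let $\Gamma$ consist of all covariates outside $r$. Otherwise $R\to\infty$. In that case let $\Gamma$ attain the maximum, and note that $R\le2^{\#(\Gamma)}$. In both cases $m=\#(\Gamma)\to\infty$, and the members of $\mathcal E_0$ inside $\Gamma$ form a $\kappa$-balanced family for a fixed $\kappa$.

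Delete the covariates outside $\Gamma\cup r$. The resulting model belongs to $\mathfrak F$, has at most $m+d$ covariates, and is in situation (II). Lemma 6 gives two distributions with $\|a_+-a_-\|_2\ge cm^{-3d/2}$. Take $n=\lfloor e^{\rho m/2}\rfloor$ and conclude as in the proof of Theorem 2. $\square$

### 3.5. Proof of Theorem 4

Take $m$ as in the proof of Theorem 2, and use the first construction in Lemma 6 with $\epsilon=0$. Then $\alpha^*=a$, $w=be^{-\nu t}$ and $u=wU$. With probability tending to one, the first $m$ covariates of every subject lie in $\Omega$. We therefore consider the expected log-likelihood restricted to $\Omega$, along the ray through $a$:

$$\Upsilon(\sigma)=b_0\int_\Omega\big(U(1+\sigma)a-e^{(1+\sigma)a}\big),\qquad0\le\sigma\le1,$$

where $b_0=\int_0^1be^{-\nu t}dt$. By Lemma 4(b), $|\Upsilon''|\le4$. Since $\int(U-e^a)a=0$,

$$\Upsilon'(0)=b_0\int_{\Omega^c}(e^a-U)a .$$

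Parts (a) and (b) of Lemma 4 give $\int_{\Omega^c}e^a\ge\mu/2$ for large $m$. Applying Jensen's inequality to $y\log y$, and recalling that $\mu=c_1/m$, we get

$$\int_{\Omega^c}e^aa\ge\frac\mu2\Big(\rho m+\log\frac\mu2\Big)\ge c .$$

Also $\int_{\Omega^c}U|a|\le2\beta me^{-\rho m}\to0$. Thus $\Upsilon'(0)\ge c$. It follows that there are constants $\sigma\in(0,1]$ and $c_2>0$ with $\Upsilon(\sigma)\ge\Upsilon(0)+c_2$ for large $n$.

In the definition of $a$, replace $\xi$ by a spline within uniform distance $K/J$ of it. This gives $g_0\in G$ with $\|g_0-a\|_\infty\le Km/J\to0$. Lemma 4(b) bounds the second moments of the log-likelihood terms restricted to $\Omega$. By Chebyshev's inequality,

$$\ell(g_0)/n=\Upsilon(0)+o_P(1)\qquad\text{and}\qquad\ell\big((1+\sigma)g_0\big)/n=\Upsilon(\sigma)+o_P(1).$$

Now multiply each term of $S_n$ by the indicator of $\Omega$. With probability tending to one, this leaves $S_n$ unchanged. The modified score satisfies (3.13) with the integral restricted to $[0,1]\times\Omega$, and by Lemma 4(b) its mean is at most $K\|h\|_2$. Concavity of $\ell$ then gives

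$$\ell(g)/n\le\ell(g_0)/n+S_n(g-g_0)\le\Upsilon(0)+K\|g-\alpha^*\|_2+o_P(1),$$

uniformly over $g\in G$ with $\|g-\alpha^*\|_2\le1$. Hence, with probability tending to one, every $g\in G$ with $\|g-\alpha^*\|_2\le\min(1,c_2/(2K))$ has smaller likelihood than $(1+\sigma)g_0$. $\square$
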